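# Universality of Graph Neural Networks on Sparse Attributed Graphs Is Equivalent to Hyperfiniteness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the families of bounded-degree attributed graphs on which graph neural networks are universal, uniformly in the graph size. Existing size-uniform theorems use metrics built from message passing itself, in which quantities such as the maximum cut are discontinuous. We use the edit distance instead. Message passing networks with random node features approximate every edit-Lipschitz function on a family if and only if the family is hyperfinite. A single task decides the matter: any family on which they approximate signed Max-Cut is hyperfinite. For every family, we also compute the worst-case error over local optimization problems exactly. It equals $\theta/2$ for predicting the optimum and $\theta$ for producing a solution, where $\theta$ is the asymptotic fraction of nodes in locally expanding subgraphs. Global attention and positional encodings do not reduce this error. Finally, we bound the depth needed for universality from both sides, linearly and quadratically in the radius at which the family breaks into pieces.

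## 1 Introduction

Graph neural networks (GNNs) are applied to molecules (Gilmer et al., 2017), meshes and combinatorial optimization (Cappart et al., 2023). These inputs are sparse, and one trained model is expected to handle graphs of many sizes. A basic theoretical question is therefore which functions a single network can approximate on an infinite family of sparse graphs.

The first answers compared message passing neural networks (MPNNs) with the Weisfeiler–Leman test (Xu et al., 2019; Morris et al., 2019). Böker et al. (2023) turned this comparison into a metric theory. Rauchwerger, Jegelka and Levie (2024) extended it to attributed graphs through the DIDM mover's distance, and derived expressivity, universality and generalization from one compact space. Their theory concerns graph-level tasks on dense graphs, and they leave sparse graphs and node-level tasks open. Amran et al. (2026) carried the construction over to sparse graphs.

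In these results the metric is designed to match the network, and this leaves out standard targets. For example, $K_{3,3}$ and the triangular prism have DIDM distance zero, while their maximum cuts are 9 and 7. Random node features remove this obstruction on graphs of bounded order (Abboud et al., 2021; Sato et al., 2021). For unbounded order, two kinds of results are known. Local algorithms succeed on *hyperfinite* families, which fall into bounded pieces after a small fraction of the edges is deleted (Hassidim et al., 2009; Elek, 2012; Newman and Sohler, 2013; Hatami et al., 2014). They fail on particular random or high-girth families (Goldreich and Ron, 2002; Gamarnik and Sudan, 2017). For MPNNs, Le and Weber (2026) compute ground-state energies on graphs of bounded treewidth and prove depth lower bounds on high-girth examples. These lower bounds choose their own graphs, so they do not say what happens on a given family. Appendix A discusses further related work.

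We settle the question for every family of bounded degree. The main step is to construct hard attributes on an arbitrary prescribed non-hyperfinite graph, which may be irregular and full of short cycles.

**Contributions.** We associate with each family a number $\theta\in[0,1]$, its *expander fraction*, which vanishes exactly for hyperfinite families.

- The best uniform error of MPNNs, in the worst case over local optimization problems, is $\theta/2$ at graph level and $\theta$ at node level. The same values hold with global attention and arbitrary bounded positional encodings of the underlying graph (Theorem 5).
- Signed Max-Cut is complete for universality. It can be approximated on a family if and only if every edit-Lipschitz function can. Both are equivalent to hyperfiniteness, and to compactness, fine-grained expressivity and uniform generalization in the edit distance (Theorem 6).
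- Completeness is quantitative. If depth $L$ suffices for signed Max-Cut, then depth $O((L+C)^2)$ suffices for every edit-Lipschitz function at a polynomially related accuracy. Here $C$ and the implied constant depend only on the accuracy and the degree bound (Theorem 7).

The qualitative sufficiency of hyperfiniteness is essentially contained in the works cited above. To our knowledge, the converse through Max-Cut, the exact error formula and the depth comparison are new.

## 2 Background

**Basic Notation.** Fix $\Delta\ge3$. All input graphs $G=(V,E)$ are finite, simple and nonempty, with maximum degree at most $\Delta$, and $n=|V|$. The ball $B_r(v)$ consists of the nodes within distance $r$ of $v$. It has at most $N_r:=(\Delta+1)^r$ nodes, and we also regard it as a rooted induced subgraph. A set is *$R$-bounded* if it lies in a ball of radius $R$. For disjoint sets, $e(S,T)$ is the number of edges between them, and $\partial S:=e(S,V\setminus S)$. Throughout, $\varepsilon\in(0,1]$ and $R\ge1$ is an integer.

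**Attributed Graphs and Edit Distance.** An attributed graph over a finite alphabet $\mathcal A$ is a pair $X=(G,f)$ with $f:V\cup E\to\mathcal A$. For a nonempty family $\mathcal C$ of graphs, $\mathcal C_{\mathcal A}$ denotes all such pairs with $G\in\mathcal C$.

For two attributed graphs of order $n$, the cost of a bijection is the number of nodes whose attributes differ, plus the number of pairs that differ in adjacency or attribute, divided by $n$. The *edit distance* $d(X,X')$ is the infimum of this cost over all bijections between disjoint unions $kX$ and $k'X'$ of equal order (cf. Elek, 2008). Passing to further copies does not increase the cost, so $d$ is a pseudometric. Its diameter is at most $1+\Delta$.

**Hyperfiniteness.** The *partition radius* $R_{\mathcal C}(\varepsilon)$ is the least $R$ such that every $G\in\mathcal C$ has a partition into $R$-bounded sets with at most $\varepsilon n$ edges between different sets. The family is *hyperfinite* if $R_{\mathcal C}(\varepsilon)<\infty$ for all $\varepsilon$. Since degrees are bounded, this agrees with the usual definition through components of bounded size. Planar graphs and families of polynomial growth are examples.

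**Local Problems.** The following definition covers penalized forms of independent set, domination and coloring, as well as finite spin systems.

**Definition 1 (Local Problem).** A local problem $\Pi$ consists of finite sets $\mathcal A$ and $\Sigma$, a radius $\rho$, and a score in $[0,1]$ for every isomorphism type of rooted $\rho$-ball with attributes in $\mathcal A$ and node labels in $\Sigma$. For $x\in\Sigma^V$, let $\mathrm{val}(X,x)$ be the average score of the $n$ balls, and put $\mathrm{opt}(X)=\max_x\mathrm{val}(X,x)$.

In *signed Max-Cut*, the edge attributes lie in $\{-1,0,1\}$ and the labels in $\{-1,1\}$. An edge $uv$ is satisfied if $f(uv)x_ux_v=-1$. The score of a node is its number of satisfied edges divided by $\Delta$. The number of satisfied edges equals the weight of the cut plus the number of negative edges.

**Message Passing Neural Networks.** We use sum aggregation and random node features. Elements of finite sets are one-hot encoded.

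**Definition 2 (MPNN).** An MPNN of depth $L$ gives each node an independent uniform seed $\omega_v$ from a finite set and computes

$$h_v^{(0)}=\varphi_0(f(v),\omega_v),\qquad h_v^{(t)}=\varphi_t\Big(h_v^{(t-1)},\sum_{u\sim v}\mathrm{msg}_t\big(h_u^{(t-1)},f(uv)\big)\Big).$$

A *predictor* returns $M(X)=\psi\big(\frac1n\sum_vh_v^{(L)}\big)\in\mathbb R$. A *solver* draws labels $x_v$ independently from probability vectors $\pi(h_v^{(L)})$. All maps are Lipschitz. Neither the maps nor the seed set depend on the input graph.

Our lower bounds hold for a larger class of models.

**Definition 3 (Augmented MPNN).** In an augmented MPNN, $\varphi_0$ also receives a vector $z_v(G)$ in a unit ball of fixed dimension. This vector may depend arbitrarily on $G$ and $v$, but not on $f$. For $t\ge1$, the map $\varphi_t$ also receives $\frac1n\sum_{u\in V}\mathrm{att}_t(h_v^{(t-1)},h_u^{(t-1)})$, where $\mathrm{att}_t$ is Lipschitz.

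This includes virtual nodes with mean pooling. It also includes softmax attention, which is a quotient of two such averages.

The *error on $\mathcal C$* of a predictor for a target $F$ is $\sup_{X\in\mathcal C_{\mathcal A}}\mathbb E|M(X)-F(X)|$. For a local problem the target is $\mathrm{opt}$. The error of a solver is $\sup_{X\in\mathcal C_{\mathcal A}}\big(\mathrm{opt}(X)-\mathbb E\,\mathrm{val}(X,x)\big)$.

## 3 Measuring Hyperfiniteness through Locally Expanding Sets

In this section we define the expander fraction and prove two structural results. The first shows that the non-expanding part of a graph can be decomposed locally. The second shows that the expanding part contains many independent cycles that no ball can see.

**Definition 4 (Expander Fraction).** A set $U\subseteq V$ is *$(\varepsilon,R)$-expanding* if $e(S,U\setminus S)\ge\varepsilon|S|$ for every $R$-bounded $S\subseteq U$. Let $\theta_{\varepsilon,R}(G)$ be the largest value of $|U|/n$ over such sets, the empty set included. Put

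$$\theta_\varepsilon(\mathcal C)=\inf_R\ \sup_{G\in\mathcal C}\theta_{\varepsilon,R}(G),\qquad\theta(\mathcal C)=\sup_\varepsilon\theta_\varepsilon(\mathcal C).$$

Expander families have $\theta=1$. So do families of regular graphs of degree at least three and unbounded girth. Adding isolated nodes produces every intermediate value.

**Proposition 1.** *A family is hyperfinite if and only if $\theta(\mathcal C)=0$.*

**Local Decomposition.** The next procedure runs on every graph. It leaves a set $Y$ undecomposed, and property (c) will show that $Y$ is barely larger than the largest expanding set.

**Theorem 1.** *For all $\varepsilon$ and $R$ there is a procedure that, from independent uniform seeds in a finite set, produces a set $Y\subseteq V$ and a partition of $V\setminus Y$ into connected $R$-bounded pieces, with the following properties.*

*(a) Whether $v\in Y$, and the piece containing $v$, are determined by the seeded ball of radius $r_*$ around $v$, where $2R+1\le r_*=O(R^2\log\Delta)$.*

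*(b) The expected number of edges leaving pieces is at most $3\sqrt\varepsilon\,n$.*

*(c) Always, $\sqrt\varepsilon\,|S\cap Y|\le\partial S$ for every $R$-bounded set $S$.*

The proof is in Appendix C. Each node proposes the subset of its ball with the best trade-off between newly covered nodes and boundary. Proposals are accepted with probabilities that double from round to round. Submodularity makes the proposals shrink over time, which keeps their overlap bounded.

**Locally Acyclic Subgraphs.** A multigraph with nodes in $V$ is *$r$-acyclic* if it has no cycle whose nodes are at pairwise distance at most $r$ in $G$. Loops and parallel pairs count as cycles. For subgraphs of $G$ this is stronger than large girth, since a ball of $G$ can contain very long cycles.

**Theorem 2.** *There are $c_\varepsilon\in(0,1]$ and an integer $C_\varepsilon$, with $1/c_\varepsilon$ and $C_\varepsilon$ bounded by a polynomial in $\Delta/\varepsilon$, such that the following holds. If $U$ is $(\varepsilon,R)$-expanding and $R\ge r+C_\varepsilon$, then $G[U]$ has an $r$-acyclic subgraph with at least $(1+c_\varepsilon)|U|$ edges.*

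The excess $c_\varepsilon$ does not depend on $r$. In Appendix E we take a random spanning forest with few trees and add a small random fraction $p$ of the edges between trees. This gains order $p|U|$ edges and creates only order $p^2|U|$ local cycles.

## 4 MPNNs and Their Relation to the Expander Fraction

We now bound the error of MPNNs from both sides. The upper bound holds graph by graph, for one fixed network.

**Theorem 3.** *For every local problem of radius $\rho$ and all $\varepsilon,R$, there are a predictor $M$ and a solver, both of depth $O(R^2\log\Delta)$, such that for every $X=(G,f)$,*

$$\mathbb E|M(X)-\mathrm{opt}(X)|\le\tfrac12\theta_{\varepsilon,R}(G)+9N_\rho\sqrt\varepsilon,$$

$$\mathrm{opt}(X)-\mathbb E\,\mathrm{val}(X,x)\le\theta_{\varepsilon,R}(G)+9N_\rho\sqrt\varepsilon.$$

In the lower bound the graphs are given, and only the attributes are chosen.

**Theorem 4.** *For every $\varepsilon$ and integer $k\ge2$ there is a local problem $\Pi_{\varepsilon,k}$, of some radius $\tau$ and using node attributes only, for which the following holds. Let $G_1,G_2,\dots\in\mathcal C$ have orders tending to infinity and $\liminf_i\theta_{\varepsilon,R}(G_i)\ge\alpha>0$. Consider augmented MPNNs of depth $L$.*

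*(a) If $R\ge2L+2+C_\varepsilon$, then every predictor and every solver for signed Max-Cut has error at least $\gamma_\varepsilon\alpha$ on $\mathcal C$, where $\gamma_\varepsilon=c_\varepsilon^2/(64\Delta)$.*

*(b) If $R\ge2L+5\tau$, then for $\Pi_{\varepsilon,k}$ every predictor has error at least $(\alpha-5/k)/2$ on $\mathcal C$, and every solver has error at least $\alpha-5/k$.*

To prove it, we place linear equations on a locally acyclic multigraph. A planted right-hand side and a uniformly random one have the same law in every ball, but very different optima. Theorems 3 and 4 are proved in Appendices D and F. Together they give an exact formula.

**Theorem 5 (Exact Error).** *For every family $\mathcal C$,*

$$\sup_\Pi\ \inf_{\text{predictors}}\ \mathrm{error}=\frac{\theta(\mathcal C)}2,\qquad\sup_\Pi\ \inf_{\text{solvers}}\ \mathrm{error}=\theta(\mathcal C).$$

*The suprema range over local problems. The infima may range over all MPNNs or over all augmented MPNNs, of any depth and width.*

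In particular, on every expander family there are local problems for which the uniform error of any network is arbitrarily close to $1/2$ or larger. The constant prediction $1/2$ does as well.

## 5 Theoretical Applications

**Universal Approximation and Generalization.** Rauchwerger et al. (2024) obtain compactness, universality, expressivity and generalization for a metric adapted to MPNNs. For the edit distance, these properties hold or fail together, and one task tests all of them. Statements 2–5 below are required for every finite alphabet $\mathcal A$.

**Theorem 6 (Universality Dichotomy).** *For every family $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is hyperfinite.*
2. *(Compactness) The space $(\mathcal C_{\mathcal A},d)$ is totally bounded.*
3. *(Universality) Every Lipschitz function on $(\mathcal C_{\mathcal A},d)$ has MPNN predictors of arbitrarily small error.*
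4. *(Expressivity) For every $\eta>0$ there are $\delta>0$ and finitely many predictors $M_j$ such that, for $X,X'\in\mathcal C_{\mathcal A}$, the bound $\max_j|\mathbb EM_j(X)-\mathbb EM_j(X')|\le\delta$ implies $d(X,X')\le\eta$.*
5. *(Generalization) For independent samples $X_1,\dots,X_m$ from a distribution $\mathcal D$ on $\mathcal C_{\mathcal A}$,*
$$\lim_{m\to\infty}\ \sup_{\mathcal D}\ \mathbb E\sup_{F\ 1\text{-Lipschitz}}\Big|\int F\,\mathrm d\mathcal D-\frac1m\sum_{i=1}^mF(X_i)\Big|=0.$$
6. *Every local problem has MPNN solvers of arbitrarily small error.*
7. *Signed Max-Cut has augmented predictors, or augmented solvers, of arbitrarily small error.*

The main content is $7\Rightarrow1$. The equivalence of statements 1–5 follows by standard arguments once a local decomposition is available.

**Depth Bounds for MPNNs.** On a hyperfinite family, the partition radius governs the number of layers.

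**Theorem 7 (Depth).** *(a) If $R=R_{\mathcal C}(\varepsilon)$ is finite, then every $1$-Lipschitz function on $\mathcal C_{\mathcal A}$ has a predictor of depth $O(R^2\log\Delta)$ and error at most $(4+\Delta)\sqrt\varepsilon$.*

*(b) Suppose that $G\in\mathcal C$ implies $kG\in\mathcal C$ for all $k$. If an augmented predictor or solver of depth $L$ has error at most $\varepsilon\gamma_{\varepsilon/2}/\Delta$ for signed Max-Cut on $\mathcal C$, then*

$$R_{\mathcal C}(\varepsilon)\le2L+2+C_{\varepsilon/2}.$$

Substituting (b) into (a) gives the quadratic comparison stated in the introduction. Theorems 5–7 are proved in Appendix G.

The partition radius can be far larger than the additive term in (b). For each $j$, take a cubic graph of girth $g_j$ and replace every edge by a path of length $j$. These graphs and their multiples form a hyperfinite family, because nodes of degree three make up an $O(1/j)$ fraction of the $j$-th graph. Destroying all cycles of that graph takes at least $n/(3j)$ deletions. Hence $R_{\mathcal C}(1/(4j))\ge(g_j-1)/2$, and the required depth can grow arbitrarily fast as the error tends to zero.

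## 6 Discussion

On bounded-degree graphs, size-uniform universality is a property of the family of inputs. If the family is hyperfinite, plain message passing with random features achieves it. Otherwise, depth, width, global attention and positional encodings of the graph all leave a fixed error on signed Max-Cut.

The results have several limits. They are worst-case over attributes, so a particular attribute distribution may be easy on a non-hyperfinite family. The lower bounds do not cover global encodings computed from the attributes, such as eigenvectors of a signed Laplacian. The networks in the upper bounds are very wide, and we make no claim about training them. It remains open whether the quadratic depth in Theorem 7(a) can be made linear, and what replaces hyperfiniteness when degrees are unbounded.

## A Additional Related Work

Local partitions of hyperfinite graphs originate with Hassidim et al. (2009). Our procedure combines the monotonicity of submodular minimizers (Topkis, 1978) with the doubling of selection probabilities used in parallel set cover (see Grunau et al., 2020). The simulation of local algorithms by MPNNs follows Loukas (2020) and Sato et al. (2021). Romero et al. (2023) relate hyperfiniteness to polynomial-time approximation schemes for constraint problems.

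Theorem 2 is a finite relative of the results of Gaboriau and Lyons (2009) and Bowen (2019) on nonamenable groups. Adding sparse percolation to a spanning forest is an idea from Benjamini et al. (2001). Kun (2013) finds subgraphs of large girth in a power of an expander, and Lemma 5 below is a local version of that idea. Benjamini et al. (2020) conjectured that an expander itself has a spanning expander subgraph of large girth. Theorem 2 assumes only local expansion and excludes all cycles inside balls, but it claims no expansion for the subgraph. Comparing planted and random instances is a standard lower-bound method in property testing (Goldreich and Ron, 2002).

## B Basic Properties

**Lemma 1.** *Every graph has an $(\varepsilon,R)$-expanding set $U$ and a partition of $V\setminus U$ into $R$-bounded sets $S_i$ such that at most $\varepsilon n$ edges leave these sets. In particular, $\sum_i\partial S_i\le2\varepsilon n$.*

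*Proof.* Start with $U=V$. While $U$ contains an $R$-bounded set $S$ with $e(S,U\setminus S)<\varepsilon|S|$, remove $S$ from $U$. An edge leaving a removed set is counted in $e(S,U\setminus S)$ when its first endpoint is removed. Summing over the removed sets gives the bound. ∎

Splitting $U$ into singletons gives a partition of $V$ into $R$-bounded sets whose number of crossing edges is at most

$$\big(\varepsilon+\tfrac\Delta2\theta_{\varepsilon,R}(G)\big)n.\tag{1}$$

*Proof of Proposition 1.* If $\theta(\mathcal C)=0$, then (1) shows that $\mathcal C$ is hyperfinite. Conversely, suppose $G$ has a partition into $R$-bounded sets $S$ with at most $\beta n$ crossing edges. Every $(\varepsilon,R)$-expanding set $U$ satisfies

$$\varepsilon|U|\le\sum_Se(S\cap U,U\setminus S)\le2\beta n.$$

For a hyperfinite family $\beta$ can be arbitrarily small, so $\theta_\varepsilon(\mathcal C)=0$. ∎

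Let $\mathcal T_K$ be the finite set of isomorphism types of connected $\mathcal A$-attributed graphs with at most $K$ nodes. For a rational probability vector $\nu$ on $\mathcal T_K$, let $X_\nu$ be a graph in which a fraction $\nu_T$ of the nodes lie in components of type $T$. It is unique up to edit distance zero.

**Lemma 2.** *(a) The optimum of a local problem of radius $\rho$ is $2N_\rho$-Lipschitz for $d$.*

*(b) We have $d(X_\nu,X_{\nu'})\le\frac{1+\Delta}2\|\nu-\nu'\|_1$.*

*Proof.* (a) Taking disjoint copies does not change the optimum. Transfer a labeling along a bijection. Each discrepancy involves at most two nodes, and the score of $v$ is unchanged if $B_\rho(v)$ contains no such node.

(b) Choose a common order for which all component counts are integers, and match as many isomorphic components as possible. A fraction $\frac12\|\nu-\nu'\|_1$ of the nodes remains on each side. Any bijection between the remainders costs at most $1+\Delta$ per node. ∎

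## C The Local Decomposition

We prove Theorem 1. For $Y\subseteq V$, define

$$\Phi_Y(S)=\sqrt\varepsilon\,|S\cap Y|-\partial S.$$

The cut function is submodular, so $\Phi_Y(S\cup S')+\Phi_Y(S\cap S')\ge\Phi_Y(S)+\Phi_Y(S')$. The maximizers of $\Phi_Y$ among subsets of $B_R(v)$ are therefore closed under unions. Let $S_v(Y)$ be the largest one. Comparison with the empty set gives

$$\partial S_v(Y)\le\sqrt\varepsilon\,|S_v(Y)\cap Y|.\tag{2}$$

These sets are monotone:

$$Y'\subseteq Y\ \Longrightarrow\ S_v(Y')\subseteq S_v(Y).\tag{3}$$

Indeed, with $S=S_v(Y)$ and $S'=S_v(Y')$,

$$\Phi_Y(S\cup S')-\Phi_Y(S)\ \ge\ \Phi_{Y'}(S\cup S')-\Phi_{Y'}(S)\ \ge\ \Phi_{Y'}(S')-\Phi_{Y'}(S\cap S')\ \ge\ 0.$$

Thus $S\cup S'$ maximizes $\Phi_Y$, and so it equals $S$.

**The Procedure.** Put $J=\lceil\log_2N_R\rceil$ and $Y_0=V$. In round $j=0,\dots,J$, each node $v$ independently *selects* $S_v(Y_j)$ with probability $2^{j-J}$. A finite uniform seed supplies these choices. Let $Y_{j+1}$ be $Y_j$ minus the sets selected in round $j$, and put $Y=Y_{J+1}$.

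Let $D$ be the set of edges that leave some selected set. The pieces are the components of $G-D$ that meet $V\setminus Y$. A component that meets a selected set is contained in it. Hence the pieces are $R$-bounded and partition $V\setminus Y$, and every edge leaving a piece lies in $D$.

*Proof of (a).* The set $S_v(Y_j)$ is determined by $B_{R+1}(v)$ and $Y_j\cap B_R(v)$. By induction, membership of $u$ in $Y_j$ is determined by the seeded ball of radius $j(2R+1)$ around $u$. The piece of $u$ lies in $B_{2R}(u)$, so it is determined by the selections of the nodes in $B_{3R}(u)$. Thus $r_*=(J+2)(2R+1)$ suffices.

*Proof of (b).* Put $\mu_j(u)=2^{j-J}\,|\{v:u\in S_v(Y_j)\}|$. By (2),

$$\mathbb E|D|\le\sqrt\varepsilon\sum_u\sum_{j=0}^J\mathbb E\big[\mathbf 1_{u\in Y_j}\,\mu_j(u)\big].$$

Fix $u$. We have $\mu_0\le1$, and (3) gives $\mu_{j+1}\le2\mu_j$. Condition on the rounds before $j<J$, and suppose $u\in Y_j$. The probability $s$ that $u\in Y_{j+1}$ is at most $e^{-\mu_j}$. The conditional expectation of $\mathbf 1_{u\in Y_{j+1}}\mu_{j+1}$ is therefore at most

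$$2\mu_js\le2\mu_je^{-\mu_j}\le2(1-e^{-\mu_j})\le2(1-s).$$

So the inner sum is at most $1+2\sum_j\mathbb P(u\in Y_j\setminus Y_{j+1})\le3$.

*Proof of (c).* Every $S_v(Y_J)$ is selected in the last round. By (3), $S_v(Y)\subseteq S_v(Y_J)$, so $S_v(Y)$ is disjoint from $Y$. Hence $\Phi_Y(S)\le\Phi_Y(S_v(Y))\le0$ for every $S\subseteq B_R(v)$. ∎

## D Upper Bounds for MPNNs

Enlarge each seed by an independent uniform *color* in $\{1,\dots,Q\}$. Call $v$ *safe* if the colors in $B_{r_*+1}(v)$ are distinct. A node is unsafe with probability at most $N_{r_*+1}^2/Q$. We choose $Q$ so that this is at most $\sqrt\varepsilon/(1+\Delta)$.

**Lemma 3.** *Consider any function from isomorphism types of attributed, seeded, rooted $r_*$-balls to a finite set $Z$ of vectors. There is an MPNN of depth $r_*+1$ whose last features always lie in $Z$ and equal this function at all safe nodes.*

*Proof.* Let $\chi_0(v)=(f(v),\omega_v)$. Let $\chi_t(v)$ consist of $\chi_{t-1}(v)$ and the multiset of pairs $(\chi_{t-1}(u),f(uv))$ over $u\sim v$. Each $\chi_t$ takes finitely many values. Summing one-hot encodings of the pairs recovers the multiset, and every map on a finite set has a Lipschitz extension. So an MPNN can compute the one-hot encoding of $\chi_t$ in layer $t$.

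The value $\chi_{r_*+1}(v)$ lists the attributes and seeds along all walks of length at most $r_*+1$ from $v$. Every edge of $B_{r_*}(v)$ lies on such a walk, and at a safe node the colors identify the visited nodes. Hence two safe nodes with the same value have isomorphic $r_*$-balls. Compose the last update with the induced map to $Z$, defined arbitrarily on the remaining values. ∎

*Proof of Theorem 3.* Run the procedure of Theorem 1. Applying property (c) to the sets $S_i$ of Lemma 1 gives

$$|Y|\le\big(\theta_{\varepsilon,R}(G)+2\sqrt\varepsilon\big)n.$$

Call $v$ *interior* if $B_\rho(v)$ lies in one piece, and let $\beta$ be the fraction of other nodes. Each of those lies in $Y$ or within distance $\rho$ of an endpoint of an edge leaving a piece. By property (b),

$$\mathbb E\beta\le\theta_{\varepsilon,R}(G)+2\sqrt\varepsilon+6N_\rho\sqrt\varepsilon.$$

On each piece, choose a labeling that maximizes the total score of its interior nodes. If the colors on the piece are distinct, take the lexicographically first maximizer in the order of the colors. Give $Y$ a fixed label. Call the result $x^*$, and let $z$ be the total score of the interior nodes divided by $n$. Then

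$$z\le\mathrm{val}(X,x^*)\le\mathrm{opt}(X)\le z+\beta.$$

Let each interior node report its score, and let every other node report $1/2$. The average report is $z+\beta/2$, which is within $\beta/2$ of the optimum.

The $r_*$-ball of a safe node determines its piece and the edges leaving that piece. It therefore determines the node's label and report. Lemma 3 gives a solver, and a predictor with $\psi$ the identity. Unsafe nodes add at most $N_\rho\sqrt\varepsilon$ to either expected error. ∎

## E Locally Acyclic Subgraphs

Fix a nonempty $(\varepsilon,R)$-expanding set $U$. Let $A$ be the adjacency matrix of $G[U]$. Let $P$ be the transition matrix on $U$ that moves along each edge with probability $1/(2\Delta)$ and otherwise stays put. It is symmetric, with spectrum in $[0,1]$. Put

$$a=\frac{\varepsilon^2}{8\Delta^2},\qquad\sigma=1-a.$$

We write $W_B$ for the restriction of a matrix $W$ to the rows and columns in $B$. Norms are Euclidean and spectral. The next lemma is a local form of Cheeger's inequality (Dodziuk, 1984).

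**Lemma 4.** *If $B=B_r(x)\cap U$ and $r\le R$, then $\|(P^m)_B\|\le\sigma^{\min(m,R-r)}$ for all $m\ge0$.*

*Proof.* Let $g$ have $R$-bounded support in $U$. Put $\mathcal E(g)=\sum_{uv}(g(u)-g(v))^2$, summed over the edges of $G[U]$. Applying expansion to the sets $\{g^2>s\}$, integrating over $s>0$, and using Cauchy–Schwarz gives

$$\varepsilon\|g\|^2\le\sum_{uv}|g(u)^2-g(v)^2|\le\sqrt{2\Delta\,\mathcal E(g)}\ \|g\|.$$

Therefore

$$\|Pg\|^2\le\langle g,Pg\rangle=\|g\|^2-\frac{\mathcal E(g)}{2\Delta}\le(1-2a)\|g\|^2\le\sigma^2\|g\|^2.$$

If $g$ is supported in $B$, then $P^jg$ is supported in $B_{r+j}(x)$. The estimate thus applies to the first $R-r$ steps, and later steps do not increase the norm. ∎

### E.1 Proof of Theorem 2

The case $U=\emptyset$ is trivial. Set

$$\Lambda=\frac{2\Delta}{a^2},\qquad p=\frac{\varepsilon}{16\Lambda^2},\qquad c_\varepsilon=\frac{p\varepsilon}{16},\qquad\kappa=\frac{c_\varepsilon}\Lambda,\qquad C_\varepsilon=\lceil2\kappa^{-2}\rceil.$$

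Consider the walk that at each step dies with probability $\kappa$ and otherwise moves according to $P$. Its Green matrix $\Gamma=\sum_{m\ge0}(1-\kappa)^mP^m$ is symmetric, with row sums $1/\kappa$. Its square is

$$\Gamma^2=\sum_{m\ge0}(m+1)(1-\kappa)^mP^m.$$

Since $a\ge\kappa$ and $R-r\ge2\kappa^{-2}$, we have $\sigma^{R-r}\le e^{-2/\kappa}\le\kappa^2$. For every $B=B_r(x)\cap U$, Lemma 4 then gives

$$\|(\Gamma^2)_B\|\le a^{-2}+\sigma^{R-r}\kappa^{-2}\le2a^{-2}=\Lambda/\Delta.\tag{4}$$

**A Random Forest.** We use Wilson's algorithm. Process the nodes of $U$ in some order. From each node not yet in the forest, run an independent walk until it dies or hits the forest, and add its loop erasure. If the walk dies, its last node becomes the root of a new tree. The result is a rooted spanning forest of $G[U]$. By Wilson (1996), applied with the death state as the root, the law of this forest does not depend on the order.

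We claim that for all $x_1,y_1,\dots,x_\ell,y_\ell\in U$,

$$\mathbb P\big(x_i,y_i\in T_i\text{ for some distinct trees }T_1,\dots,T_\ell\big)\le\prod_{i=1}^\ell\Gamma^2(x_i,y_i).\tag{5}$$

To see this, sample $2\ell$ independent walks from these nodes, each until its death. Run the algorithm on their initial segments, in the listed order. On the event in (5), the forest present before $x_i$ is processed lies in $T_1\cup\dots\cup T_{i-1}$. So the branch from $x_i$ starts a new tree, and the walk from $y_i$ must hit this branch, possibly at time zero. In particular, the two full walks from $x_i$ and $y_i$ share a node. These $\ell$ intersection events are independent. The $i$-th has probability at most $\sum_z\Gamma(x_i,z)\Gamma(y_i,z)=\Gamma^2(x_i,y_i)$. This proves (5).

**Counting Trees.** Process $x$ first. It becomes a root exactly when its walk dies at $x$. This has probability $\kappa\Gamma(x,x)\le\kappa\Gamma^2(x,x)\le\kappa\Lambda$, by (4). The expected number of trees is thus at most $c_\varepsilon|U|$.

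**Counting Links.** A *link* is an edge of $G[U]$ between different trees. By (5) with $\ell=1$, the tree of $x$ has expected size at most $\kappa^{-2}\le R/2$. With probability at least $1/2$ it has at most $R$ nodes, and then it is $R$-bounded. Every $R$-bounded tree $T$ is incident with at least $\varepsilon|T|$ links. The expected number of links is therefore at least $\varepsilon|U|/4$.

Keep each link independently with probability $p$. The expected number of kept links is at least $4c_\varepsilon|U|$.

**Counting Local Cycles.** The kept links form a loopless multigraph whose nodes are the trees. Call a cycle of this multigraph *local* if the endpoints of its links are at pairwise distance at most $r$ in $G$.

A local cycle of length $\ell\ge2$ gives nodes $x_i,y_i$ as in (5), such that the $y_ix_{i+1}$ are $\ell$ distinct kept edges, with indices modulo $\ell$. All these nodes lie in $B=B_r(x_1)\cap U$. By (4), (5) and $\|A_B\|\le\Delta$, the expected number of such cycles is at most

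$$p^\ell\sum_{x_1\in U}\big((\Gamma^2)_BA_B\big)^\ell(x_1,x_1)\le|U|(p\Lambda)^\ell.$$

As $p\Lambda\le1/2$, the sum over all $\ell\ge2$ is at most $2p^2\Lambda^2|U|=2c_\varepsilon|U|$.

**Conclusion.** Delete one link from every local cycle. Let $H$ consist of the forest and the remaining kept links. A cycle of $H$ uses a link, so contracting the trees turns it into a nonempty closed trail. That trail contains a cycle of the multigraph. If the original cycle had its nodes at pairwise distance at most $r$, this cycle would be local, which is impossible. Hence $H$ is $r$-acyclic.

The number of edges of the forest is $|U|$ minus the number of trees. Therefore

$$\mathbb E|E(H)|\ge(1-c_\varepsilon+4c_\varepsilon-2c_\varepsilon)|U|=(1+c_\varepsilon)|U|,$$

and some outcome has at least this many edges. ∎

### E.2 Large Degree from Longer Arcs

The exact constant in Theorem 5 requires many equations per node. We obtain them by joining nodes at bounded distance.

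**Lemma 5.** *For $k\ge2$, let $\tau$ be the least positive integer with $2k\sigma^\tau\le1/(k+1)$, and suppose $R\ge r+\tau$. Then there is $U'\subseteq U$ with $|U'|\ge(1-1/k)|U|$, together with $k$ arcs from each $u\in U'$ to nodes of $B_\tau(u)\cap U$, such that the underlying multigraph is $r$-acyclic.*

*Proof.* Let each $u\in U$ draw the heads of $k$ arcs independently from $P^\tau(u,\cdot)$. A cycle of length $\ell\ge1$ is specified by its nodes and, for each step, a direction and one of $k$ arc indices. Its arcs are distinct and hence independent. Writing $B=B_r(x)\cap U$, the expected number of forbidden cycles is at most

$$\sum_{\ell\ge1}(2k)^\ell\sum_{x\in U}\big((P^\tau)_B\big)^\ell(x,x)\le|U|\sum_{\ell\ge1}(2k\sigma^\tau)^\ell\le\frac{|U|}k,$$

by symmetry of $P$ and Lemma 4. Fix an outcome with at most this many. For each forbidden cycle, choose the tail of one of its arcs and delete all arcs starting there. Let $U'$ consist of the nodes that retain their arcs. ∎

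## F Lower Bounds for MPNNs

**Lemma 6.** *Fix a local problem of radius $\rho$ and an integer $b_0$. Let $G_i\in\mathcal C$ have orders tending to infinity, and let $f_i,f_i'$ be random attributes on $G_i$. Assume that:*

1. *$f_i$ and $f_i'$ have the same law on every ball of radius $L+\rho$;*
2. *for each of them, the restrictions to any two induced subgraphs at distance greater than $b_0$ are independent;*
3. *$\liminf_i\big(\mathbb E\,\mathrm{opt}(G_i,f_i)-\mathbb E\,\mathrm{opt}(G_i,f_i')\big)\ge\zeta$.*

*Then, at depth $L$, every augmented predictor has error at least $\zeta/2$ on $\mathcal C$, and every augmented solver has error at least $\zeta$.*

*Proof.* Fix the network and drop the index $i$. Define features $\tilde h^{(t)}_v$ by the same recursion as $h^{(t)}_v$, except that the global average in layer $t$ is replaced by $\overline{\mathrm{att}}_t(\tilde h_v^{(t-1)})$, where

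$$\overline{\mathrm{att}}_t(h)=\frac1n\sum_u\mathbb E\,\mathrm{att}_t\big(h,\tilde h_u^{(t-1)}\big).$$

By induction and assumption 1, the functions $\overline{\mathrm{att}}_t$ are the same under both laws, and $\tilde h_v^{(t)}$ is the same function of the attributes and seeds in $B_t(v)$. All features $h$ and $\tilde h$ lie in a bounded set that depends only on the network and $\Delta$.

By assumption 2, $\tilde h_u^{(t)}$ and $\tilde h_v^{(t)}$ are independent when $u$ and $v$ are more than $2L+b_0$ apart. So the node average of a fixed bounded function of these features has variance $O(1/n)$. Apply this at the points of a finite net of the bounded feature set, and use the Lipschitz continuity of $\mathrm{att}_t$. This gives

$$\mathbb E\sup_h\Big\|\frac1n\sum_u\mathrm{att}_t\big(h,\tilde h_u^{(t-1)}\big)-\overline{\mathrm{att}}_t(h)\Big\|\to0.$$

Let $\delta_t=\max_v\|h_v^{(t)}-\tilde h_v^{(t)}\|$. Then $\delta_0=0$, and $\delta_t$ is at most a constant times the sum of $\delta_{t-1}$ and the supremum above. Hence $\mathbb E\delta_L\to0$ under both laws.

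For a predictor, put $\bar M=\psi\big(\frac1n\sum_v\mathbb E\tilde h_v^{(L)}\big)$. This number is the same under both laws, and $\mathbb E|M-\bar M|\to0$ under both. Each expected optimum is therefore within the error, plus $o(1)$, of $\bar M$. By assumption 3, the error is at least $\zeta/2$.

For a solver, the conditional expected score at $v$ is a Lipschitz function of the last features in $B_\rho(v)$, with a uniform constant. Replacing $h$ by $\tilde h$ thus changes the expected value by $o(1)$. After this replacement, the expected score depends only on the law of the attributes in $B_{L+\rho}(v)$. So the expected value under $f$ equals that under $f'$ up to $o(1)$, and the latter is at most $\mathbb E\,\mathrm{opt}(G,f')$. Assumption 3 finishes the proof. ∎

In both parts below, $U$ is a largest $(\varepsilon,R)$-expanding set of $G=G_i$. Thus $|U|\ge(\alpha-o(1))n\to\infty$.

*Proof of Theorem 4(a).* Write $c=c_\varepsilon$. Theorem 2 with $r=2L+2$ gives an $r$-acyclic subgraph $H$ of $G[U]$. Deleting edges, we may assume that $H$ has exactly $m=\lceil(1+c)|U|\rceil\le2|U|$ edges. Give all nodes, and all edges outside $H$, the attribute $0$. On $H$, define

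- $f(uv)=-y_uy_v$, for independent uniform signs $y_v$;
- $f'(uv)$ as independent uniform signs.

Inside a ball of radius $L+1$, the edges of $H$ form a forest. On a forest the values $-y_uy_v$ are independent and uniform, as one sees by exposing each tree from a root. Assumptions 1 and 2 of Lemma 6 follow.

Under $f$, the labeling $y$ satisfies all $m$ edges. Put $\beta=c^2/64$. The binary entropy of $\beta$ is at most $2\sqrt\beta=c/4$. So the number of sign patterns on $H$ for which some labeling violates at most $\beta m$ edges is at most

$$2^{|U|}\sum_{j\le\beta m}\binom mj\le2^{|U|+cm/4}\le2^{m-c|U|/2}.$$

With probability tending to one, every labeling therefore violates more than $\beta|U|$ edges of $H$ under $f'$. Each edge contributes $2/(\Delta n)$ to the value. Lemma 6 applies with $\zeta=2\beta\alpha/\Delta=2\gamma_\varepsilon\alpha$. ∎

*Proof of Theorem 4(b).* Take $\tau$ from Lemma 5 and put $q=2^k$. The problem $\Pi_{\varepsilon,k}$ has radius $\tau$ and labels in $\mathbb Z_q$. A node attribute consists of a *name* in $\{1,\dots,N_{2\tau}\}$ and a list. The list is empty or contains $k$ pairs $(j,b)$, where $j$ is a name and $b\in\mathbb Z_q$. A pair $(j,b)$ listed at $u$ is satisfied if $B_\tau(u)$ contains exactly one node $w$ named $j$ and $x_w-x_u=b$. The score of $u$ is its number of satisfied pairs divided by $k$. This problem depends only on $\varepsilon$, $k$ and $\Delta$.

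Choose names greedily so that nodes within distance $2\tau$ have different names. Apply Lemma 5 with $r=2L+4\tau$. For each arc $u\to w$, list at $u$ the name of $w$ and a value $b_{uw}$. Under $f$, let $b_{uw}=y_w-y_u$ for independent uniform $y_v\in\mathbb Z_q$. Under $f'$, let the $b_{uw}$ be independent and uniform.

The arcs listed in $B_{L+\tau}(v)$ have both ends in $B_{L+2\tau}(v)$, so they form a forest. Their values are therefore independent and uniform under both laws, which is assumption 1. Assumption 2 holds with $b_0=2\tau$.

Under $f$, the optimum is $|U'|/n\ge\alpha-1/k-o(1)$. There are $m=k|U'|$ equations in at most $|U|\le2m/k$ variables. Under $f'$, the probability that some labeling satisfies at least $4m/k$ of them is at most

$$q^{2m/k}\cdot2^m\cdot q^{-4m/k}=2^{-m}.$$

Hence $\mathbb E\,\mathrm{opt}(G,f')\le4/k+o(1)$. Lemma 6 applies with $\zeta=\alpha-5/k$. ∎

## G Exact Error, Depth and Universality

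We first record a consequence of Definition 4. Suppose $\alpha=\theta_\varepsilon(\mathcal C)>0$, and choose $G_i\in\mathcal C$ with $\theta_{\varepsilon,i}(G_i)\ge\alpha-1/i$. A nonempty $(\varepsilon,i)$-expanding set $U$ has more than $i$ nodes. Otherwise a component of $G_i[U]$ would be $i$-bounded and have no edge to the rest of $U$. So the orders of the $G_i$ tend to infinity. Since $\theta_{\varepsilon,R}$ is nonincreasing in $R$,

$$\text{Theorem 4 applies with }\alpha=\theta_\varepsilon(\mathcal C)\text{ for every }R\text{, and hence at every depth.}\tag{6}$$

*Proof of Theorem 5.* Fix $\Pi$ and $\varepsilon$. Choose $R$ with $\theta_{\varepsilon,R}(G)\le\theta(\mathcal C)+\varepsilon$ for all $G\in\mathcal C$. Applying Theorem 3 and letting $\varepsilon\to0$ gives both upper bounds, with plain MPNNs.

By (6) and Theorem 4(b), whenever $\theta_\varepsilon(\mathcal C)>0$, all augmented predictors for $\Pi_{\varepsilon,k}$ have error at least $(\theta_\varepsilon(\mathcal C)-5/k)/2$. All augmented solvers have error at least $\theta_\varepsilon(\mathcal C)-5/k$. Taking suprema over $k$ and $\varepsilon$ gives both lower bounds. ∎

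*Proof of Theorem 7.* (a) Extend the function $F$ to all $\mathcal A$-attributed graphs by $X\mapsto\inf_{X'\in\mathcal C_{\mathcal A}}\big(F(X')+d(X,X')\big)$. The extension is $1$-Lipschitz.

Run Theorem 1 on $X\in\mathcal C_{\mathcal A}$. Summing property (c) over a partition that witnesses $R=R_{\mathcal C}(\varepsilon)$ gives $|Y|\le2\sqrt\varepsilon\,n$. Delete the edges that leave pieces and the edges inside $Y$. The result is $X_\nu$ for a random vector $\nu$ on $\mathcal T_{N_R}$, and

$$\mathbb E\,d(X,X_\nu)\le(3+\Delta)\sqrt\varepsilon.$$

By Lemma 3, an MPNN of depth $r_*+1$ makes every safe node output the one-hot type of its component in $X_\nu$. The average output $\hat\nu$ is a rational probability vector, and $\frac12\|\hat\nu-\nu\|_1$ is at most the fraction of unsafe nodes. By Lemma 2(b), the map $\nu\mapsto F(X_\nu)$ is Lipschitz, so it extends to a Lipschitz readout $\psi$. The same lemma gives $\mathbb E\,d(X_\nu,X_{\hat\nu})\le\sqrt\varepsilon$. The total error is at most $(4+\Delta)\sqrt\varepsilon$.

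(b) Put $R=2L+2+C_{\varepsilon/2}$ and fix $G\in\mathcal C$. Every $R$-bounded set of $iG$ lies in one copy of $G$, so $\theta_{\varepsilon/2,R}(iG)\ge\theta_{\varepsilon/2,R}(G)$. Theorem 4(a), applied to $G_i=iG$, shows that $\theta_{\varepsilon/2,R}(G)\le\varepsilon/\Delta$. By (1) with $\varepsilon/2$, the graph $G$ has a partition into $R$-bounded sets with at most $\varepsilon n$ crossing edges. ∎

*Proof of Theorem 6.*

*$1\Rightarrow3\Rightarrow7$ and $1\Rightarrow6\Rightarrow7$.* Theorem 7(a) gives $1\Rightarrow3$, and Lemma 2(a) gives $3\Rightarrow7$. Proposition 1 and Theorem 5 give $1\Rightarrow6$. The implication $6\Rightarrow7$ is immediate.

*$7\Rightarrow1$.* If $\mathcal C$ is not hyperfinite, then $\theta_\varepsilon(\mathcal C)>0$ for some $\varepsilon$, by Proposition 1. By (6) and Theorem 4(a), every augmented predictor or solver for signed Max-Cut has error at least $\gamma_\varepsilon\theta_\varepsilon(\mathcal C)$.

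*$1\Rightarrow2$.* Every $X\in\mathcal C_{\mathcal A}$ is within distance $\varepsilon$ of some $X_\nu$ with $\nu$ on $\mathcal T_{N_R}$, where $R=R_{\mathcal C}(\varepsilon)$. These graphs form a totally bounded set by Lemma 2(b).

*$2\Rightarrow1$.* Cover $\mathcal C_{\mathcal A}$ by finitely many open $\varepsilon$-balls, whose centers have at most $K$ nodes. For $G\in\mathcal C$, some multiple $kG$ differs in fewer than $\varepsilon kn$ edges from a graph whose components have at most $K$ nodes. Keep only the common edges. Some copy of $G$ loses fewer than $\varepsilon n$ edges, and its remaining components are $K$-bounded.

*$1\Rightarrow4\Rightarrow2$.* Assume 1, so that 2 and 3 hold, and put $\delta=\eta/5$. Take a finite $\delta$-net $(X_j)$ and predictors $M_j$ of error at most $\delta$ for $d(\cdot,X_j)$. Given $X$, choose $j$ with $d(X,X_j)\le\delta$. If $|\mathbb EM_j(X)-\mathbb EM_j(X')|\le\delta$, then $d(X',X_j)\le4\delta$, and so $d(X,X')\le\eta$. Now assume 4. The vectors $(\mathbb EM_j(X))_j$ lie in a bounded set. Covering it by finitely many cubes of side $\delta$ covers $\mathcal C_{\mathcal A}$ by finitely many sets of diameter at most $\eta$.

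*$2\Leftrightarrow5$.* Suppose $\mathcal C_{\mathcal A}$ is partitioned into $K$ cells of diameter at most $\eta$. After subtracting a constant, a $1$-Lipschitz function is bounded by $1+\Delta$. It is also within $\eta$ of a function with the same bound that is constant on cells. The expected $\ell_1$ distance between the true and empirical cell frequencies is at most $\sqrt{K/m}$. So the expectation in statement 5 is at most $2\eta+(1+\Delta)\sqrt{K/m}$, for every $\mathcal D$.

Conversely, if 2 fails, some $\mathcal C_{\mathcal A}$ contains an infinite $\eta$-separated set for some $\eta>0$. Let $\mathcal D$ be uniform on $2m$ of its points, and let $F$ be the distance to the sample. Then $F$ is $1$-Lipschitz, its empirical mean is zero, and its true mean is at least $\eta/2$. Thus 5 fails. ∎
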